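\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\re}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Csca}{C_{\mathrm{sca}}}
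\newcommand{\Cabs}{C_{\mathrm{abs}}}
\newcommand{\Cext}{C_{\mathrm{ext}}}
\newcommand{\csca}{c_{\mathrm{sca}}}
\newcommand{\cabs}{c_{\mathrm{abs}}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Approaching maximal electromagnetic chirality\\ with nanowires of any absorbing material}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A maximally electromagnetically chiral object interacts with waves of one helicity only. For metals at optical frequencies, absorption appears to stand in the way of this ideal. We prove that absorption imposes no limit that is independent of size. For every permittivity with positive imaginary part, every frequency, and every shape of the cross-section, there are single nanowires whose normalized electromagnetic chirality, computed from the full Maxwell equations, is arbitrarily close to one. More generally, the four orientation averaged cross sections for scattering and absorption of the two helicities can approach any prescribed proportions. Thus a strongly absorbing metal can be shaped to scatter one helicity with negligible absorption, or to absorb it with negligible scattering, while leaving the other helicity almost undisturbed. The construction combines Rayleigh anomalies with a Venetian blind set from geometric measure theory. We also show that the usual leading order model for thin metallic wires obeys a bound strictly below one, given by the trace of the polarization tensor.
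\end{abstract}

{\small\noindent Mathematics subject classifications (MSC2020): 78A45, 78M50, 35Q61, 28A75}

\section{Introduction}

Electromagnetic chirality (em-chirality) measures how differently a scatterer treats waves of positive and of negative helicity \cite{AHHK,FFR}. After normalization it is a number between zero and one. A reciprocal scatterer has the value one precisely when it is invisible to all waves of one helicity. Objects close to this extreme have been proposed as constituents of metamaterials and of polarization filters that work at all angles of incidence. The basic question is how close one can get, at a given frequency, by shaping an ordinary material.

Most of what is known comes from numerical optimization. Garcia-Santiago et al.\ \cite{Gar} found silver helices with values above $0.9$ at wave lengths of at least $3\,\mu$m, but only $0.58$ at $500$\,nm. Free-form dielectric wires were studied in \cite{AGK}. Fernandez-Corbaton, Griesmaier, Kn\"oller, and Rockstuhl \cite{FGKR} optimized bent and twisted metallic nanowires in an asymptotic model for thin wires. They exceeded $0.9$ for silver throughout the optical band. For gold in green and blue light their values remained small, which they attribute to the larger imaginary part of the permittivity. Spheres made of intrinsically chiral media are discussed in \cite{Olm}. On the theoretical side, Arens, Griesmaier, Kn\"oller, and Schurr \cite{AGKS} recently proved that no perfect conductor attains the value one. These works do not determine the supremum for any absorbing material.

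In this work we show that the supremum is one for every absorbing material, already within the class of nanowires considered in \cite{FGKR}, provided that the exact far field operator is used. We obtain this from a stronger statement. The power that a randomly oriented object removes from unpolarized light splits into four parts, according to the incident helicity and to whether the power is scattered or absorbed. We prove that every such splitting can be approximated, whatever the absorbing material. Apart from chirality, this means that the orientation averaged albedo of a body made of a black material can be arbitrarily close to one.

The construction has three levels. First, we use planar arrays of small particles close to a Rayleigh anomaly. The divergent lattice sum is known to suppress the field on the particles (see \cite{GdA}), and we show that what remains is a weak but almost lossless wave plate. Second, dilute clouds of such arrays yield a particle that affects only one helicity, though only for directions near a fixed axis. The coherent wave in these clouds follows the classical law of Foldy \cite{Fol}. Third, we arrange many of these particles so that in all other directions they hide behind each other. For this we use a Venetian blind set, in the spirit of Falconer's sets with prescribed projections \cite{Fal}. Multiple scattering is controlled at a complex wave number, where it is easy to estimate, and we return to real wave numbers by the maximum principle. The relation between complex frequencies and averaged extinction has been used before, for instance in \cite{Has}. Our stability estimate is a version, for complex wave numbers, of the material bound in \cite{Mil}.

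The result is an existence theorem for the macroscopic Maxwell equations at one frequency. The wires are extremely long and thin, and we give no estimate for their size or bandwidth.

Section~\ref{sec:scat} describes the scattering problem, and Section~\ref{sec:chir} states the main results. They are proved in Section~\ref{sec:design}. In Section~\ref{sec:thin} we compare them with the asymptotic model of \cite{FGKR}. The appendix contains the proof of the stability estimate.

\section{Scattering at absorbing nanowires}\label{sec:scat}

Let $B'$ be a Lipschitz domain in the unit disk of $\R^2$. A \emph{nanowire} with \emph{rescaled cross-section} $B'$ is a set
\[
 \{p(s)+\rho y_1n(s)+\rho y_2b(s)\mid s\in(0,1),\ y\in B'\}.
\]
Here $p$ parametrizes a smooth simple curve $\Gamma$, the triple $(p'/|p'|,n,b)$ is a smooth positively oriented orthonormal frame, and the tube of radius $\rho$ around $\Gamma$ is embedded. The wire is nonmagnetic, lies in vacuum, and has a relative permittivity $\eps_r\in\C$ with $\imag\eps_r>0$.

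In intermediate steps we need other scatterers. We write $\imag\Lambda:=(\Lambda-\Lambda^*)/(2\ri)$ for matrices, and $|\Lambda|$ for the spectral norm. A \emph{contrast} is a complex symmetric matrix $q\in\C^{3\times3}$ such that $\imag q$ is positive definite. It describes the permittivity $I+q$. A \emph{cluster} is a finite union of open axis-parallel cubes with disjoint closures. The dot product is bilinear, $x=(x',x_3)$, and $P_\theta$ is the orthogonal projection onto $\theta^\perp$. We put
\[
 \langle u,v\rangle:=\int u\cdot\ol v\dd x,\qquad
 \langle u,v\rangle_*:=-\langle\imag(q^{-1})u,v\rangle .
\]
The norm $\|\cdot\|_*$ is equivalent to the $L^2$-norm $\|\cdot\|$.

Let a bounded open set $D$ be filled with the contrast $q$, and let
\[
 G_\kappa u:=(\kappa^2+\nabla\dive)\int_D\frac{\re^{\ri\kappa|\cdot-y|}}{4\pi|\cdot-y|}u(y)\dd y .
\]
This operator is bounded on $L^2(D)^3$ and entire in $\kappa\in\C$. For a \emph{wave number} $k>0$ and an incident field $E^i$, the total field is $E=E^i+G_ku$, where $u=qE|_D$ solves the volume integral equation
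\begin{equation}\label{eq:LS}
 (q^{-1}-G_k)u=E^i\qquad\text{in }D.
\end{equation}
With the normalization of \cite{FGKR}, the \emph{far field pattern} is
\begin{equation}\label{eq:far}
 E^\infty(\xh)=k^2P_{\xh}\int_D\re^{-\ri k\xh\cdot y}u(y)\dd y,\qquad \xh\in S^2 .
\end{equation}
To remove the phase of an incident plane wave with direction $\theta\in S^2$, we set $G_\kappa^\theta:=\re^{-\ri\kappa\theta\cdot x}G_\kappa\re^{\ri\kappa\theta\cdot x}$.

\begin{lemma}\label{lem:stab}
There are $r_0\in(0,1/2]$ and $\zeta>0$, depending only on $q$, with the following property. Let
\[
 \Omega:=\{\kappa\in\C\mid|\kappa-1|\le r_0,\ \imag\kappa\ge0\}.
\]
For all $D$, all $\theta\in S^2$, and all $\kappa\in\Omega$, the inverse $T_D(\theta,\kappa):=(q^{-1}-G^\theta_\kappa)^{-1}$ exists on $L^2(D)^3$, and
\[
 \|T_D(\theta,\kappa)\|\le\zeta,\qquad \imag\langle\kappa T_D(\theta,\kappa)v,v\rangle\ge0\quad\text{for all }v\in L^2(D)^3.
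\]
It is continuous in $(\theta,\kappa)$ and holomorphic in $\kappa$.
\end{lemma}

The proof is given in the appendix. Regarding a complex vector $A\perp\theta$ as a constant field, we define a matrix $f_D(\theta,\kappa)$ and a Hermitian matrix $g_D(\theta,\kappa)$ on $\theta^\perp$ by
\begin{equation}\label{eq:fg}
 f_DA:=\frac\kappa2P_\theta\int_DT_DA\dd x,\qquad \ol A\cdot g_DA:=\frac12\|T_DA\|_*^2 .
\end{equation}
Lemma~\ref{lem:stab} gives $\imag f_D\ge0$. For real $\kappa=k$ and $|A|=1$, the scattering and absorption cross sections of the plane wave $A\re^{\ri k\theta\cdot x}$ are
\[
 \csca(\theta,A):=(4\pi)^{-2}\|E^\infty\|^2_{L^2(S^2)},\qquad \cabs(\theta,A):=k\|u\|_*^2 .
\]
Since $k\imag\langle G_ku,u\rangle=\csca$, equation \eqref{eq:LS} yields the optical theorem
\begin{equation}\label{eq:opt}
 \csca(\theta,A)+\cabs(\theta,A)=2\imag\bigl(\ol A\cdot f_D(\theta,k)A\bigr).
\end{equation}
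Replacing $(D,k)$ by $(tD,k/t)$ multiplies all cross sections by $t^2$. We may therefore prove our results for $k=1$.

\section{Electromagnetic chirality and averaged cross sections}\label{sec:chir}

Let $e_\pm(\theta)$ be unit vectors with $\ri\theta\times e_\pm=\pm e_\pm$. Their phases will not matter. The orthogonal projection onto $e_+(\theta)$ is denoted by $\Pi(\theta)$. The \emph{far field operator} $\F_D$ acts on tangential fields on $S^2$, and its kernel maps the polarization $A$ of a plane wave with direction $\theta$ to $E^\infty(\xh)$. It splits into four blocks $\F_D^{cd}$, $c,d\in\{+,-\}$, which describe the component $e_c(\xh)$ of the far field for $A=e_d(\theta)$. Reciprocity implies $\|\F_D^{+-}\|_\HS=\|\F_D^{-+}\|_\HS$ for the Hilbert--Schmidt norms.

Denoting by $\sigma^{cd}$ the decreasing sequence of singular values of $\F^{cd}$, the two em-chirality measures used in \cite{FGKR} are given by
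\begin{align*}
 \chi_2(\F)^2&:=\|\sigma^{++}-\sigma^{--}\|_{\ell^2}^2+\|\sigma^{+-}-\sigma^{-+}\|_{\ell^2}^2,\\
 \chi_\HS(\F)^2&:=(\|\F^{++}\|_\HS-\|\F^{--}\|_\HS)^2+(\|\F^{+-}\|_\HS-\|\F^{-+}\|_\HS)^2 .
\end{align*}
The normalized measures $J_2:=\chi_2(\F)/\|\F\|_\HS$ and $J_\HS:=\chi_\HS(\F)/\|\F\|_\HS$ satisfy $0\le J_\HS\le J_2\le1$. We also consider
\[
 \Csca^\pm(D):=\int_{S^2}\csca(\theta,e_\pm)\dd\theta,\qquad
 \Cabs^\pm(D):=\int_{S^2}\cabs(\theta,e_\pm)\dd\theta .
\]
Up to the factor $4\pi$, these are the orientation averaged cross sections. The sum of all four is the \emph{extinction} $\Cext(D)$.

\begin{theorem}\label{thm:main}
Let $\imag\eps_r>0$, let $k>0$, and let $B'$ be any rescaled cross-section. Suppose that $s_+,s_-,a_+,a_-\ge0$ have sum one. Then there are nanowires $D_n$ with permittivity $\eps_r$ and rescaled cross-section $B'$ such that $\Cext(D_n)\to\infty$ and
\[
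 \frac{\Csca^\pm(D_n)}{\Cext(D_n)}\to s_\pm,\qquad
 \frac{\Cabs^\pm(D_n)}{\Cext(D_n)}\to a_\pm\qquad\text{as }n\to\infty .
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\eps_r$, $k$, and $B'$ be as above, and let $w\in[0,1]$. There are nanowires $D_n$ with
\[
 J_\HS(\F_{D_n})\to1,\qquad J_2(\F_{D_n})\to1,\qquad
 \frac{\Csca^+(D_n)}{\Cext(D_n)}\to w,\qquad\frac{\Cabs^+(D_n)}{\Cext(D_n)}\to1-w .
\]
\end{corollary}

\begin{proof}
For $w>0$ we apply Theorem~\ref{thm:main} with $s_+=w$ and $a_+=1-w$. We have $(4\pi)^2\Csca^d=\|\F^{+d}\|_\HS^2+\|\F^{-d}\|_\HS^2$. Reciprocity thus gives
\[
 \|\F_{D_n}-\F_{D_n}^{++}\|_\HS^2/\|\F_{D_n}\|_\HS^2\le2\Csca^-(D_n)/\Csca^+(D_n)\to0,
\]
and hence $J_\HS\to1$. The case $w=0$ follows by a diagonal argument.
\end{proof}

\begin{remark}
The value one is never attained. A maximally em-chiral scatterer has zero far field for all plane waves of one helicity. For these waves \eqref{eq:opt} gives $\cabs=0$, so $u=0$, in contradiction to \eqref{eq:LS}.\hfill$\lozenge$
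\end{remark}

\section{Construction of almost optimal shapes}\label{sec:design}

In Sections~\ref{sec:arrays}--\ref{sec:real} we fix an arbitrary contrast $q$ and work with clusters. The wires appear in Section~\ref{sec:wires}.

\subsection{Planar arrays near a Rayleigh anomaly}\label{sec:arrays}

\begin{definition}
A cluster $Q$ with \emph{weight} $s>0$ \emph{realizes} a matrix $\Lambda$ on $\theta^\perp$ \emph{within} $\eta$ at $(\theta,\kappa)$ if
\[
 |sf_Q(\theta,\kappa)-\Lambda|\le\eta\qquad\text{and}\qquad|sg_Q(\theta,\kappa)-\imag\Lambda|\le\eta .
\]
\end{definition}

The next lemma provides a lossless wave plate and an absorbing linear polarizer.

\begin{lemma}\label{lem:plate}
Let $B$ be the orthogonal projection onto a real unit vector perpendicular to $e_3$. There is $z\in\C$ with $\imag z>0$ such that, for each $\Lambda\in\{-B,zB\}$ and each $\eta>0$, some weighted cluster realizes $\Lambda$ within $\eta$ at both $(e_3,1)$ and $(-e_3,1)$.
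\end{lemma}

\begin{proof}
The orientation of the cubes plays no role in this proof, so we may rotate coordinates and assume that $B=e_1e_1^\top$. Let $K_r$ be a cube of side $r<1$ centered at zero. For $0<\gamma_1,\gamma_2\le1$ put $\omega_j:=(1+\gamma_j^2)^{1/2}$, and repeat $K_r$ with period $2\pi/\omega_j$ in $x_j$, $j=1,2$. A period cell has area $a:=4\pi^2/(\omega_1\omega_2)$. All constants below are independent of $r$, $\gamma_1$, and $\gamma_2$.

\emph{Step 1: The periodic problem.} Let $\xi_m:=(m_1\omega_1,m_2\omega_2)$ and $\mu_m:=(|\xi_m|^2-1)^{1/2}$ for $m\in\Z^2$, where square roots of negative numbers have negative imaginary part. The outgoing field of the periodic extension of $u\in L^2(K_r)^3$ is
\begin{equation}\label{eq:Gper}
 G^\#u=\sum_{m\in\Z^2}(I+\nabla\dive)\int_{K_r}\frac{\re^{\ri\xi_m\cdot(x'-y')-\mu_m|x_3-y_3|}}{2a\mu_m}u(y)\dd y .
\end{equation}
The terms with $|\xi_m|^2\ge2$ act by the Fourier multiplier $(I-\xi\xi^\top)/(|\xi|^2-1)$, $\xi=(\xi_m,\xi_3)$, which has norm at most one. By Parseval's identity their sum has norm at most one on $L^2(K_r)^3$. The term $m=0$ is uniformly bounded as well. The four remaining terms have $m=\pm e_j$ and $\mu_m=\gamma_j$. For $h(t):=\re^{-\gamma_j|t|}/(2\gamma_j)$, the functions $h-1/(2\gamma_j)$, $h'$, and $\gamma_j^2h$ are uniformly bounded on $[-1,1]$, and $h''=\gamma_j^2h-\delta_0$. Since $1-\omega_j^2=-\gamma_j^2$, it follows that
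\begin{equation}\label{eq:split}
 G^\#u=\sum_{j=1}^2\sum_\pm\frac{1}{2a\gamma_j}P_{e_j}\int_{K_r}\re^{\pm\ri\omega_j(x_j-y_j)}u(y)\dd y+Ru
 \quad\text{on }K_r,\qquad\|R\|\le C.
\end{equation}
All terms in \eqref{eq:Gper} with $m\ne0$ are self-adjoint, and the term $m=0$ gives
\begin{equation}\label{eq:rad}
 0\le\imag\langle G^\#u,u\rangle=\frac1{4a}\sum_\pm\Bigl|P_{e_3}\int_{K_r}\re^{\pm\ri y_3}u\dd y\Bigr|^2\le Cr^3\|u\|^2 .
\end{equation}
By the Lax--Milgram lemma, $Z:=q^{-1}-G^\#$ has a uniformly bounded inverse. Moreover, $Z$ is symmetric with respect to the bilinear form $(u,v):=\int_{K_r}u\cdot v\dd x$.

Let $v_j^\pm:=e_j\re^{\pm\ri x_3}$ and $u_j^\pm:=Z^{-1}v_j^\pm$ for $j=1,2$. The periodic analogues of \eqref{eq:fg} are
\[
 f^\pm_{ij}:=\tfrac12(v_i^\mp,u_j^\pm),\qquad g^\pm_{ij}:=\tfrac12\langle u_j^\pm,u_i^\pm\rangle_* .
\]
The symmetry of $Z$ shows that $f^-=(f^+)^\top$. Since $\imag\langle u,Zu\rangle=\|u\|_*^2+\imag\langle G^\#u,u\rangle$ and $\|u_j^\pm\|\le Cr^{3/2}$, we obtain from \eqref{eq:rad} that
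\begin{equation}\label{eq:defect}
 |f^\pm|\le Cr^3,\qquad 0\le\imag f^\pm-g^\pm\le Cr^6 .
\end{equation}

\emph{Step 2: Choice of the periods.} Let $\{j,j'\}=\{1,2\}$ and suppose that $\gamma_{j'}\le r^4$. Consider the constant field $\tilde u_j:=-a\gamma_{j'}r^{-3}e_j$, for which $\|\tilde u_j\|\le Cr^{5/2}$. As $P_{e_j}e_j=0$, the sum in \eqref{eq:split} maps $\tilde u_j$ to $-e_j+O(r)$. This cancels the incident field up to $O(r)$, and therefore
\begin{equation}\label{eq:trial}
 \|v_j^\pm-Z\tilde u_j\|\le Cr^{5/2},\qquad\|u_j^\pm\|\le Cr^{5/2}.
\end{equation}

For $\Lambda=-B$ we choose $\gamma_1=r^5$ and $\gamma_2=r^4$. Then \eqref{eq:trial} holds for $j=1,2$, so that
\[
 2f_{ij}^\pm=(v_i^\mp,\tilde u_j)+(u_i^\mp,v_j^\pm-Z\tilde u_j)=-a\gamma_{j'}\delta_{ij}+O(r^5).
\]
Thus $2f^\pm/(ar^4)\to-B$ as $r\to0$, and $2g^\pm/(ar^4)\to0$ by \eqref{eq:defect}.

For the polarizer we choose $\gamma_1=r^4$ and $\gamma_2=1$. Now \eqref{eq:trial} holds for $j=2$. Together with $f^-=(f^+)^\top$ this shows that all entries of $f^\pm$ other than $f_{11}^+=f_{11}^-$ are $O(r^4)$. By \eqref{eq:split}, the first component of $Zu$ has norm at most $C\|u\|$. Hence $\|u_1^\pm\|\ge cr^{3/2}$ and $\imag f_{11}^\pm\ge g^\pm_{11}\ge cr^3$. Along a sequence $r\to0$ we thus have $r^{-3}f^\pm\to zB$ and $r^{-3}g^\pm\to(\imag z)B$ for some $z$ with $\imag z>0$.

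\emph{Step 3: Finite arrays.} Fix $r,\gamma_1,\gamma_2$, and let $Q_n$ consist of the cubes with lattice indices in $\{1,\dots,n\}^2$. It remains to show that $n^{-2}f_{Q_n}(\pm e_3,1)\to f^\pm$ and $n^{-2}g_{Q_n}(\pm e_3,1)\to g^\pm$. Let $v=v_j^\pm$ and let $u$ be the periodic extension of $u_j^\pm$. Choose a smooth function $\psi(x')=\int\widehat\psi(\beta)\re^{\ri\beta\cdot x'}\dd\beta$ with compact support in the cell $(0,2\pi/\omega_1)\times(0,2\pi/\omega_2)$, and put $\psi_n:=\psi(\cdot/n)$. For large $n$ the field $\psi_nu$ vanishes outside $Q_n$. A Fourier transform in $x'$ gives
\[
 G_1(\psi_nu)=\int_{\R^2}\widehat\psi(\beta)\re^{\ri\beta\cdot x'/n}E_{\beta/n}\dd\beta .
\]
Here $E_\beta$ is periodic, and $\re^{\ri\beta\cdot x'}E_\beta$ is given by \eqref{eq:Gper} with $\xi_m+\beta$ and $\re^{\ri\beta\cdot y'}u$ in place of $\xi_m$ and $u$. The map $\beta\mapsto E_\beta\in L^2(K_r)^3$ is continuous at zero, because no $\mu_m$ vanishes. As in Step~1,
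\[
 \|E_\beta\|_{L^2(K_r)}\le C\Bigl(1+\sum_{|\xi_m+\beta|^2<2}\bigl||\xi_m+\beta|^2-1\bigr|^{-1/2}\Bigr),
\]
and the right hand side is periodic and locally integrable in $\beta$. Since $\widehat\psi$ decays rapidly,
\[
 n^{-1}\|G_1(\psi_nu)-\psi_nG^\#u\|_{L^2(Q_n)}\le\int|\widehat\psi(\beta)|\,\|E_{\beta/n}-E_0\|_{L^2(K_r)}\dd\beta\to0 .
\]
Consequently $(q^{-1}-G_1)(\psi_nu)=\psi_nv+o(n)$ in $L^2(Q_n)^3$. We apply Lemma~\ref{lem:stab}, let $n\to\infty$, and then let $\psi$ tend to one in $L^2$ of the cell. This shows that the solution of \eqref{eq:LS} on $Q_n$ with $E^i=v$ equals $u+o(n)$ in $L^2(Q_n)^3$, and the two limits follow.
\end{proof}

\subsection{Dilute clouds at complex wave numbers}

Let $Q_1,\dots,Q_N$ be clusters and let $\nu_1,\dots,\nu_N\in C_c(\R^3)$ be nonnegative densities. Given $\theta\in S^2$, $\kappa\in\Omega$, and $A\perp\theta$, we put $V(X):=\sum_j\nu_j(X)f_{Q_j}(\theta,\kappa)$ and define the \emph{coherent amplitude} $a$ by
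\begin{equation}\label{eq:transport}
 a(X)=A+\ri\int_0^\infty(Va)(X-t\theta)\dd t,\qquad X\in\R^3 .
\end{equation}
Thus $\theta\cdot\nabla a=\ri Va$. The \emph{transmission matrix} of the line through $b\in\theta^\perp$ is given by $U(\theta,b)A:=\lim_{t\to\infty}a(b+t\theta)$. Since $\imag V\ge0$, we have $|a|\le|A|$ and $|U|\le1$. If $\phi$ is constant in the direction $\theta$, then integration along lines yields
\begin{equation}\label{eq:lines}
 \ri\int\phi Va\dd X=\int_{\theta^\perp}\phi\,(U-I)A\dd b,\qquad
 2\int\ol a\cdot(\imag V)a\dd X=\int_{\theta^\perp}\bigl(|A|^2-|UA|^2\bigr)\dd b .
\end{equation}

\begin{lemma}\label{lem:cloud}
For large $L$ there are clusters $D_L$, contained in balls of radius $O(L)$ around zero, with $L^{-2}|D_L|\to\sum_j|Q_j|\int\nu_j$ and with the following property. For all $\theta\in S^2$, all $\kappa\in\Omega$ with $\imag\kappa>0$, all $A\perp\theta$, and all continuous functions $\phi$,
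\begin{align}
 \frac{\kappa}{2L^2}P_\theta\int_{D_L}\phi(x/L)\,T_{D_L}A\dd x&\to\int\phi Va\dd X,\label{eq:cloud1}\\
 L^{-2}\,\ol A\cdot g_{D_L}A&\to\sum_j\int\nu_j\,\ol a\cdot g_{Q_j}a\dd X\label{eq:cloud2}
\end{align}
as $L\to\infty$.
\end{lemma}

\begin{proof}
In this proof the constants may depend on everything except $L$. We divide $\R^3$ into cubic cells of side $\ell:=L^{2/5}$. In the cell with center $z$ we select $\lfloor\nu_j(z/L)\ell^3/L\rfloor$ points of type $j$. All points can be chosen distinct and in the lattice $d\Z^3$, where $d:=cL^{1/3}$ with a small $c>0$. Let $D_L$ be the union of the sets $y+Q_j$ over all $j$ and all points $y$ of type $j$. Since $\ell^3/L\to\infty$, its volume behaves as stated.

On $y+Q_j$ we define $\tilde u(x):=(T_{Q_j}a(y/L))(x-y)$. With $\tilde u$ in place of $T_{D_L}A$, the limits \eqref{eq:cloud1} and \eqref{eq:cloud2} are limits of Riemann sums. By Lemma~\ref{lem:stab} it therefore suffices to show that the residual $A-(q^{-1}-G^\theta_\kappa)\tilde u$ tends to zero uniformly on $D_L$. At $x\in y+Q_j$ this residual equals
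\begin{equation}\label{eq:resid}
 A-a(y/L)+\int_{D_L\setminus(y+Q_j)}K(x-z)\tilde u(z)\dd z,
\end{equation}
where the kernel of $G_\kappa^\theta$ has the form
\[
 K(z)=\frac{\kappa^2\re^{\ri\kappa\psi(z)}}{4\pi|z|}\bigl(P_{\widehat z}+O(|z|^{-1})\bigr),\qquad\psi(z):=|z|-\theta\cdot z,\quad\widehat z:=z/|z|.
\]
The bracket is a polynomial in $\widehat z$ and $1/|z|$.

Put $\sigma:=\imag\kappa$ and $w:=\re^{-\sigma\psi/2}$. We have $|\nabla\psi|^2=2\psi/|z|$. Hence $|\nabla K|\le C|z|^{-3/2}(1+\sqrt\psi)\re^{-\sigma\psi}$ for $|z|\ge1$, and $\sqrt\psi$ varies by at most one on the ball of radius $|z|^{1/2}$ around $z$ if $|z|\ge4$. For $|z|\ge4$ and $|h|\le|z|^{1/2}$ this gives
\begin{equation}\label{eq:K}
 |K(z)|\le C\frac{w(z)}{|z|},\qquad|K(z+h)-K(z)|\le C|h|\frac{w(z)}{|z|^{3/2}} .
\end{equation}
Furthermore, $\int_{|z|=t}w\dd s\le Ct$ for all $t>0$.

We first consider the cells within distance $L^{9/10}$ of $x$. For $|z|\le t$ we have $w(z)\le\exp(-\sigma|P_\theta z|^2/(4t))$. We cover the ball of radius $t\ge d/2$ around $x$ by columns parallel to $\theta$ of width $\max\{\sqrt t,d\}$. Each column contains at most $C(t/d)(1+t/d^2)$ lattice points $y'$ of the ball, so the sum of $w(x-y')$ over the ball obeys the same bound. Summing over dyadic $t$ between $d/2$ and $CL^{9/10}$, we find that these cells contribute at most
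\[
 C\sum_t\bigl(d^{-1}+td^{-3}\bigr)=O(L^{-1/10})
\]
to the integral in \eqref{eq:resid}.

Now let $\mathcal C$ be any other cell, and let $p(X):=\sum_j\nu_j(X)\int_{Q_j}T_{Q_j}a(X)\dd x$. The function $p$ is continuous with compact support, and $(\kappa/2)P_\theta p=Va$. The integral of $\tilde u$ over the clusters belonging to $\mathcal C$ is $(\ell^3/L)(p(z/L)+o(1))$, uniformly in $\mathcal C$ and $z\in\mathcal C$. Since $\ell=o(L^{9/20})$, we can use \eqref{eq:K} to freeze the kernel at $z$ and then average over $z\in\mathcal C$. The contribution of $\mathcal C$ is thus $L^{-1}\int_{\mathcal C}K(x-z)p(z/L)\dd z$ plus an error, and the sum of all these errors is at most
\[
 \frac CL\int_{|z|\le CL}\Bigl(\frac{\ell}{|z|^{3/2}}+\frac{o(1)}{|z|}\Bigr)w(z)\dd z\le C\ell L^{-1/2}+o(1)=o(1).
\]
Up to $o(1)$, the integral in \eqref{eq:resid} therefore equals
\[
 \frac1L\int_{|z|>4}K(z)\,p\Bigl(\frac{x-z}L\Bigr)\dd z=\int_{4/L}^\infty\int_{|z|=Lt}K(z)\,p(x/L-t\widehat z)\dd s(z)\dd t .
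\]
On spheres of large radius $R$, the measures $K\dd s$ have bounded total variation and concentrate at $\widehat z=\theta$. Moreover,
\[
 \int_{|z|=R}\frac{\kappa^2\re^{\ri\kappa\psi(z)}}{4\pi R}\dd s(z)=\frac{\ri\kappa}2\bigl(1-\re^{2\ri\kappa R}\bigr)\to\frac{\ri\kappa}2 .
\]
So the integral in \eqref{eq:resid} is $\ri\int_0^\infty(Va)(x/L-t\theta)\dd t+o(1)$, uniformly in $x$. By \eqref{eq:transport} the residual tends to zero.
\end{proof}

We use this to build a particle that responds to positive helicity only, for the two directions $\pm e_3$. It will be important that the bound for its volume does not depend on $\imag\kappa$.

\begin{lemma}\label{lem:particle}
Let $\lambda\in\{-1,\ri\}$ and $\eta>0$. There are $C_\eta>0$ and $\sigma_\eta\in(0,r_0)$ with the following property. For each $\sigma\in(0,\sigma_\eta)$ there is a cluster $Q$ with a weight $s$ such that $s|Q|\le C_\eta$ and such that $Q$ realizes $\lambda\Pi(\theta)$ within $\eta$ at $(\theta,1+\ri\sigma)$ for $\theta=\pm e_3$.
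\end{lemma}

\begin{proof}
Let $B_1$ and $B_2$ be the projections onto $e_1$ and $(e_1+e_2)/\sqrt2$, and let $z$ belong to $B_2$ as in Lemma~\ref{lem:plate}. Choose $\tau>0$ so small that
\begin{equation}\label{eq:tau}
 \Bigl|\frac{\re^{\ri\tau\lambda}-1}{\ri\tau}-\lambda\Bigr|<\frac\eta2,\qquad
 \Bigl|\frac{1-|\re^{\ri\tau\lambda}|^2}{2\tau}-\imag\lambda\Bigr|<\frac\eta2 .
\end{equation}
Since $\imag z>0$, there are $c_2,c_3\ge0$ with $\re^{\ri(c_2z-c_3)}=\re^{\ri\tau\lambda}$. We put $c_1:=3\pi/2$, $c_4:=\pi/2$, and $(\Lambda_1,\dots,\Lambda_4):=(-B_1,zB_2,-B_2,-B_1)$. The matrix $\re^{\ri c_4\Lambda_4}=\diag(-\ri,1)$ is the inverse of $\re^{\ri c_1\Lambda_1}$. It maps $e_1+e_2$ to a multiple of $e_+(e_3)=(e_1+\ri e_2)/\sqrt2$. Therefore
\begin{equation}\label{eq:product}
 \re^{\ri c_4\Lambda_4}\re^{\ri c_3\Lambda_3}\re^{\ri c_2\Lambda_2}\re^{\ri c_1\Lambda_1}=I+(\re^{\ri\tau\lambda}-1)\Pi(e_3).
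\end{equation}
The product in the reverse order is the transpose of this matrix, and $\Pi(e_3)^\top=\Pi(-e_3)$.

Let $\eta'>0$. By Lemma~\ref{lem:plate} and continuity in $\kappa$, there are $\sigma_\eta$ and clusters $Q_j$ with weights $s_j$ that realize $\Lambda_j$ within $\eta'$ at $(\pm e_3,1+\ri\sigma)$ for all $0\le\sigma<\sigma_\eta$. We stack them in four layers by setting
\[
 \nu_j(X):=c_js_j\,\omega(X')\,\vartheta(X_3-j).
\]
Here $\vartheta\in C_c(0,1)$ is nonnegative with integral one, and $\omega\in C_c((0,1)^2)$ takes values in $[0,1]$ and equals one on a set of area at least $1-\eta'$. Over this set, $U(\pm e_3,\cdot)$ differs by $O(\eta')$ from \eqref{eq:product} or its transpose, respectively. Outside the unit square $U=I$.

Consider the clusters $D_L$ from Lemma~\ref{lem:cloud} with the weight $s:=1/(\tau L^2)$. By \eqref{eq:lines}--\eqref{eq:cloud2} and $s_j|g_{Q_j}-\imag f_{Q_j}|\le2\eta'$, we have for $\theta=\pm e_3$ that
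\[
 \lim_{L\to\infty}sf_{D_L}=\frac{\re^{\ri\tau\lambda}-1}{\ri\tau}\Pi(\theta)+O(\eta'),\qquad
 \lim_{L\to\infty}sg_{D_L}=\frac{1-|\re^{\ri\tau\lambda}|^2}{2\tau}\Pi(\theta)+O(\eta').
\]
The implied constants depend only on $\tau$ and the $c_j$. We fix $\eta'$ so that both errors are smaller than $\eta/2$, and we put $C_\eta:=1+\tau^{-1}\sum_j|Q_j|\int\nu_j$. For each $\sigma\in(0,\sigma_\eta)$, the cluster $Q:=D_L$ with $L$ large enough has the required properties by \eqref{eq:tau}.
\end{proof}

\subsection{Venetian blinds}

We have no useful information on the particle of Lemma~\ref{lem:particle} outside a narrow double cone
\[
 I_\delta:=\{\theta\in S^2\mid|\theta'|\le3\delta|\theta_3|\}.
\]
Hence we need a density that casts almost no shadow in the other directions. We write $\mathcal X\nu(\theta,b):=\int_\R\nu(b+t\theta)\dd t$ for $b\in\theta^\perp$.

\begin{lemma}\label{lem:blind}
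There are absolute constants $c,C>0$ such that for all $\delta\in(0,1)$ and $\gamma>0$ there is a nonnegative $\nu\in C_c^\infty(\R^3)$ with $\int\nu=\delta^2$ and the following properties.
\begin{itemize}
\item[(a)] For all $\theta$ in a subset of $I_\delta$ of area at least $c\delta^2$, the function $\mathcal X\nu(\theta,\cdot)$ is bounded by $3$, and its support has area at most $C\delta^2$.
\item[(b)] $\int_{S^2\setminus I_\delta}|\supp\mathcal X\nu(\theta,\cdot)|\dd\theta\le\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the polygonal path through $(-1,-1)$, $(-1,0)$, $(1,0)$, $(1,1)$. Let $d_0,\dots,d_{4N}$ be the points that divide it into steps of length $1/N$. Each difference $d_i-d_{i-1}$ is $e_1/N$ or $e_2/N$. For $y\in[0,1)^2$ we define
\begin{equation}\label{eq:phi}
 \varphi(y):=d_0\cdot y+\sum_{i=1}^{4N}2^{-i}(d_i-d_{i-1})\cdot\{2^iy\}
 =y_1+y_2-\sum_{i=1}^{4N}2^{-i}(d_i-d_{i-1})\cdot\lfloor2^iy\rfloor,
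\end{equation}
with fractional and integer parts taken componentwise. We push Lebesgue measure forward to the graph of $\varphi$ and convolve it with a nonnegative mollifier of radius $2^{-4N}/N$. This gives a smooth probability density $\nu_N$, supported in a ball that does not depend on $N$. For $v\in\R^2$ let $\pi_v(X):=X'-X_3v$ be the projection along $(v,1)$.

Suppose that $v\in[0,1/4]^2$. We claim that $y\mapsto y-\varphi(y)v$ is injective. If $y$ and $\tilde y$ have the same image and $t:=\varphi(\tilde y)-\varphi(y)\ge0$, then $\tilde y=y+tv$. The last sum in \eqref{eq:phi} is nondecreasing in both variables, so $t\le t(v_1+v_2)\le t/2$, and $t=0$. The map is also piecewise affine with determinant $1-v_1-v_2\ge1/2$. Hence its image measure has density at most $2$, a bound that survives convolution. This means that
\begin{equation}\label{eq:dens}
 \int_\R\nu_N(b+tv,t)\dd t\le2\qquad\text{for all }b\in\R^2,\ v\in[0,1/4]^2 .
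\end{equation}

Suppose next that $|v|\ge3$. Then $|v_1|\ge1$ or $|v_1+v_2|\ge1$. Thus $d\mapsto v\cdot d$ takes the value one somewhere on the path, and $|1-v\cdot d_j|\le|v|/N$ for some $j$. On each dyadic square of side $2^{-j}$, the first formula in \eqref{eq:phi} shows that $\varphi$ is within $2^{-j}/N$ of an affine function with gradient $d_j$. The graph of this affine function is mapped by $\pi_v$ to a parallelogram of area $4^{-j}|1-v\cdot d_j|$ and diameter at most $C(1+|v|)2^{-j}$. The neighborhoods of radius $2(1+|v|)2^{-j}/N$ of these $4^j$ parallelograms cover $\pi_v(\supp\nu_N)$. Therefore
\begin{equation}\label{eq:shadow}
 |\pi_v(\supp\nu_N)|\le C(1+|v|)^2/N\qquad\text{for }|v|\ge3 .
\end{equation}

Finally, put $\nu(X):=\nu_N(X'/\delta,X_3)$. If $\theta$ is parallel to $(\delta v,1)$, then the values of $\mathcal X\nu(\theta,\cdot)$ are the integrals in \eqref{eq:dens} divided by $|\theta_3|$, and its support has area $|\theta_3|\delta^2|\pi_v(\supp\nu_N)|$. So (a) holds for the directions with $v\in[0,1/4]^2$. For large $N$, (b) follows from \eqref{eq:shadow} by dominated convergence.
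\end{proof}

\subsection{Return to real wave numbers}\label{sec:real}

\begin{proposition}\label{pro:extreme}
Let $W$ denote either $\Csca^+$ or $\Cabs^+$. For every sufficiently small $\eta>0$ there is a cluster $D$ with $\Cext(D)\le(1+\sqrt\eta)\,W(D)$ at $k=1$.
\end{proposition}

\begin{proof}
We put $\lambda:=-1$ if $W=\Csca^+$ and $\lambda:=\ri$ if $W=\Cabs^+$. The constants $c,C$ depend only on $q$.

\emph{Step 1: The cloud.} Take $C_\eta$ and $\sigma_\eta$ from Lemma~\ref{lem:particle}. Fix $\sigma\in(0,\sigma_\eta)$ with $\sigma C_\eta\le\eta$, put $\kappa_0:=1+\ri\sigma$, and let $Q$ and $s$ be as in that lemma. By continuity there is $\delta\in(0,1)$ such that $Q$ realizes $\lambda\Pi(\theta)$ within $2\eta$ at $(\theta,\kappa_0)$ for all $\theta\in I_\delta$. Let $\nu$ be given by Lemma~\ref{lem:blind} with $\gamma:=\eta2^{-1/\eta}\delta^4$.

We abbreviate $\iint:=\int_{I_\delta}\int_{\theta^\perp}\dots\dd b\dd\theta$. For a number $\tau\in[2^{-1/\eta},1]$, which is chosen next, let
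\[
 t:=\tau\mathcal X\nu,\qquad m:=\tau\delta^4,\qquad\E:=\iint2\real(1-\re^{\ri\lambda t}).
\]
Then $\iint t\le Cm$ and $\gamma\le\eta m$.

If $\lambda=-1$, we take $\tau:=1$. Here $\E=\iint|\re^{-\ri t}-1|^2$. For the directions in Lemma~\ref{lem:blind}(a) the integrand is at least $ct^2$, and $\int t^2\dd b\ge c\delta^2$ by the Cauchy--Schwarz inequality.

If $\lambda=\ri$, we use that $\sum_{j\ge0}2^j\min\{2^{-j}x,1\}^2\le4x$ for $x\ge0$. It shows that one of the numbers $\tau=2^{-j}$ with $0\le j\le1/\eta$ satisfies
\begin{equation}\label{eq:pigeon}
 \iint(1-\re^{-t})^2\le C\eta m .
\end{equation}
For the directions in Lemma~\ref{lem:blind}(a) we have $1-\re^{-t}\ge ct$. In both cases we conclude that
\begin{equation}\label{eq:Elower}
 \E\ge cm .
\end{equation}

Let $D_L$ be the clusters of Lemma~\ref{lem:cloud} for the single cluster $Q$ and the density $\tau s\nu$. For large $L$,
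\begin{equation}\label{eq:vol}
 |I_\delta|\,L^{-2}|D_L|\le CC_\eta m .
\end{equation}
The transmission matrix at $\kappa_0$ is $U=\exp(\ri tsf_Q)$. Both $\ri sf_Q$ and $\ri\lambda\Pi$ generate contractions, so Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
 |U-\re^{\ri\lambda t\Pi(\theta)}|\le2\eta t\qquad\text{for }\theta\in I_\delta .
\end{equation}

\emph{Step 2: The extinction.} The function
\[
 h_L(\kappa):=2L^{-2}\int_{S^2}\imag\tr f_{D_L}(\theta,\kappa)\dd\theta
\]
is continuous and nonnegative on $\Omega$ and harmonic in its interior. For real $\kappa$ it equals $L^{-2}\Cext(D_L)$ at the wave number $\kappa$, by \eqref{eq:opt}. Lemma~\ref{lem:stab} allows us to pass to the limit $L\to\infty$ under integrals over $\theta$. Hence \eqref{eq:cloud1} and \eqref{eq:lines} give
\begin{equation}\label{eq:hL}
 \lim_{L\to\infty}h_L(\kappa_0)=\int_{S^2}\int_{\theta^\perp}2\real\tr(I-U)\dd b\dd\theta\le\E+C\eta m .
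\end{equation}
For $\theta\in I_\delta$ we have used \eqref{eq:duhamel}. For the other directions we have used Lemma~\ref{lem:blind}(b), the bound $|U|\le1$, and the fact that $U=I$ where $t=0$.

\emph{Step 3: A harmonic minorant for $W$.} We construct real functions $w_L$, continuous on $\Omega$ and harmonic in its interior, such that
\begin{align}
 w_L(\kappa)&\le L^{-2}W(D_L)+o(1)&&\text{uniformly for real wave numbers }\kappa\in\Omega,\label{eq:w1}\\
 w_L(\kappa)&\le CC_\eta m&&\text{for }\kappa\in\Omega\text{ and large }L,\label{eq:w2}\\
 \liminf_{L\to\infty}w_L(\kappa_0)&\ge\E-C\eta m .\label{eq:w3}
\end{align}
We write $u_\kappa:=T_{D_L}(\theta,\kappa)e_+(\theta)$, so that $\|u_\kappa\|\le\zeta|D_L|^{1/2}$.

For $W=\Cabs^+$ we set
\[
 w_L(\kappa):=L^{-2}\int_{I_\delta}\Bigl(2\real\langle\kappa^{1/2}u_\kappa,u_{\kappa_0}\rangle_*-\|u_{\kappa_0}\|_*^2\Bigr)\dd\theta .
\]
For real $\kappa$ the integrand is at most $\kappa\|u_\kappa\|_*^2=\cabs(\theta,e_+)$, which proves \eqref{eq:w1}. The bound \eqref{eq:w2} follows from \eqref{eq:vol}. Since $\real\kappa_0^{1/2}\ge1$, the integrand at $\kappa_0$ is at least $2\,\ol{e_+}\cdot g_{D_L}e_+$. Using \eqref{eq:cloud2}, the bound $s|g_Q-\imag f_Q|\le4\eta$, \eqref{eq:lines}, and \eqref{eq:duhamel}, we obtain
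\[
 \liminf_{L\to\infty} w_L(\kappa_0)\ge\iint(1-|Ue_+|^2)-C\eta m\ge\iint(1-\re^{-2t})-C\eta m .
\]
As $1-\re^{-2t}=2(1-\re^{-t})-(1-\re^{-t})^2$, \eqref{eq:w3} follows from \eqref{eq:pigeon}.

For $W=\Csca^+$ let $\phi_\theta(X):=\re^{-\ri t(\theta,P_\theta X)}-1$, and denote its norm in $L^2(\theta^\perp)$ by $\|\phi_\theta\|$. We set
\[
 n_L(\theta,\kappa):=\frac{\ri\kappa}{2L^2}\int_{D_L}\ol{\phi_\theta(x/L)}\;\ol{e_+}\cdot u_\kappa\dd x,\qquad
 w_L(\kappa):=\int_{I_\delta}\bigl(2\real n_L(\theta,\kappa)-\|\phi_\theta\|^2\bigr)\dd\theta .
\]
Again \eqref{eq:w2} follows from \eqref{eq:vol}. By \eqref{eq:cloud1} and \eqref{eq:lines}, $n_L(\theta,\kappa_0)$ tends to $\int_{\theta^\perp}\ol{\phi_\theta}\,(\ol{e_+}\cdot Ue_+-1)\dd b$. Together with \eqref{eq:duhamel} and $\E=\int_{I_\delta}\|\phi_\theta\|^2\dd\theta$ this gives \eqref{eq:w3}.

To prove \eqref{eq:w1}, let $\kappa$ be real and write $\phi_\theta(X)=\int_{\theta^\perp}\widehat\phi_\theta(\xi)\re^{\ri\xi\cdot X}\dd\xi$. The functions $\widehat\phi_\theta$ decay rapidly, uniformly in $\theta$, and $\|\widehat\phi_\theta\|=\|\phi_\theta\|/(2\pi)$. For $|\xi|\le L^{1/4}$ let $\xh(\xi)$ be the unit vector near $\theta$ with $P_\theta\xh(\xi)=\xi/(\kappa L)$. On $D_L$ we have $\kappa(\xh(\xi)-\theta)\cdot x=\xi\cdot x/L+O(L^{-1/2})$. Since $\|u_\kappa\|_{L^1}=O(L^2)$, formula \eqref{eq:far} shows that
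\[
 n_L(\theta,\kappa)=\frac{\ri}{2\kappa L^2}\int_{|\xi|\le L^{1/4}}\ol{\widehat\phi_\theta(\xi)}\;\ol{e_+(\theta)}\cdot E^\infty(\xh(\xi))\dd\xi+o(1)
\]
uniformly in $\theta$ and $\kappa$, where $E^\infty$ belongs to the incident wave $e_+\re^{\ri\kappa\theta\cdot x}$. The Cauchy--Schwarz inequality and $\mathrm d\xi\le(\kappa L)^2\dd\xh$ yield
\[
 |n_L(\theta,\kappa)|\le\|\phi_\theta\|\,\bigl(L^{-2}\csca(\theta,e_+)\bigr)^{1/2}+o(1).
\]
Thus $2\real n_L-\|\phi_\theta\|^2\le L^{-2}\csca(\theta,e_+)+o(1)$, and \eqref{eq:w1} follows.

\emph{Step 4: The maximum principle.} Put $H_L:=h_L-(1+\sqrt\eta)w_L$. By \eqref{eq:Elower}, \eqref{eq:hL}, and \eqref{eq:w3}, we have $H_L(\kappa_0)\le-c\sqrt\eta\,m+C\eta m$ for large $L$. On the semicircular part of $\partial\Omega$ we have $H_L\ge-CC_\eta m$, because of \eqref{eq:w2} and $h_L\ge0$. The harmonic measure of this part at $\kappa_0$ is $(4/\pi)\arctan(\sigma/r_0)\le C\sigma$, and $\sigma C_\eta\le\eta$. So the real part of $\partial\Omega$ contributes at most $-c\sqrt\eta\,m+C\eta m$ to the Poisson integral for $H_L(\kappa_0)$. If $\eta$ is small, then for each large $L$ there is therefore a real $\kappa_L\in\Omega$ with $H_L(\kappa_L)\le-c\sqrt\eta\,m/2$. This bound does not depend on $L$ and absorbs the error in \eqref{eq:w1}. Hence $\Cext(D_L)\le(1+\sqrt\eta)W(D_L)$ at the wave number $\kappa_L$ for large $L$. The cluster $D:=\kappa_LD_L$ satisfies the same inequality at $k=1$.
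\end{proof}

\subsection{From clusters to a single nanowire}\label{sec:wires}

\begin{lemma}\label{lem:wire}
Given $\eps_r$ and $B'$, there is a contrast $q$ with the following property. For every cluster $D$ with contrast $q$, there is a sequence of nanowires with permittivity $\eps_r$ and rescaled cross-section $B'$ whose cross sections $\Csca^\pm$ and $\Cabs^\pm$ at $k=1$ converge to those of $D$.
\end{lemma}

\begin{proof}
Let $h>0$ be small. In each cube of $D$ we take the vertical segments from the bottom to the top face that lie over points $hm$, $m\in\Z^2$, and have distance at least $h$ from the lateral faces. We run through this rectangular array row by row in a serpentine order, upwards if $m_1+m_2$ is even and downwards otherwise. Consecutive segments are joined by smooth U-turns, which are copies of one fixed curve scaled by $h$. The two free ends lie within $O(h)$ of two corners of the cube. Passing to a sequence $h\to0$, we may assume that these corners do not depend on $h$. We extend the free ends vertically and connect the cubes in a chain, using arcs outside the cubes that have bounded length and curvature and stay at a fixed distance from each other.

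The result is one smooth simple curve. Its tube of radius $\rho:=\rho_0h$ is embedded if $\rho_0$ is a small absolute constant and $h$ is small. We twist the frame along the U-turns and the arcs, so that it equals $(e_3,e_1,e_2)$ on upward segments and $(-e_3,e_1,-e_2)$ on downward segments. This defines a nanowire $D_h$ with $|D_h\setminus D|=O(h)$. On each compact subset of $D$ and for small $h$, the resulting permittivity is $\eps(x'/h)$, where $\eps$ is a fixed $2\Z^2$-periodic function with values $1$ and $\eps_r$ that does not depend on $D$.

The numbers $1$ and $\eps_r$ lie in a common open half plane bounded by a line through zero. Hence for each $\xi\in\C^3$ there is a unique periodic field $w_\xi(x')$ with mean $\xi$ such that $\curl w_\xi=0$ and $\dive(\eps w_\xi)=0$. We define $(I+q)\xi$ as the mean of $\eps w_\xi$. Then $\xi'\cdot(I+q)\xi$ is the mean of $\eps w_{\xi'}\cdot w_\xi$, so $q$ is symmetric. Likewise $\imag(\ol\xi\cdot q\xi)$ is the mean of $(\imag\eps)|w_\xi|^2$. If this vanishes, then $w_\xi=0$ on the wires. In that case $w_\xi=\eps w_\xi$ has zero curl and divergence, so it is constant, and $\xi=0$. Thus $q$ is a contrast.

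Fix an incident plane wave. Let $u_h$ be the solution of \eqref{eq:LS} for the wire $D_h$, extended by zero, and let $E_h:=E^i+G_1u_h$. Lemma~\ref{lem:stab}, applied to the contrast $(\eps_r-1)I$, shows that $u_h$ is bounded in $L^2$. Along a subsequence $u_h\rightharpoonup u$, and $E_h\rightharpoonup E:=E^i+G_1u$ locally in $H(\curl)$. Since $|D_h\setminus D|\to0$, we have $u=0$ outside $D$. Furthermore $\dive(E_h+u_h)=0$, and on compact subsets of $D$,
\[
 (E_h+u_h)\cdot w_\xi(x'/h)=E_h\cdot(\eps w_\xi)(x'/h).
\]
The div-curl lemma \cite{Mur} states that the product of two weakly convergent sequences in $L^2$ converges to the product of the limits in the sense of distributions, if one sequence has $L^2$-bounded divergence and the other $L^2$-bounded curl. Applying it to both sides gives $(E+u)\cdot\xi=E\cdot(I+q)\xi$, that is, $u=qE$ in $D$. So $u$ is the unique solution of \eqref{eq:LS} for the cluster, and the whole sequence converges weakly. By \eqref{eq:far} the far field patterns converge pointwise, and they are uniformly bounded. Therefore $\Csca^\pm$ converge, and so do $\Cabs^\pm$ by \eqref{eq:opt}.
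\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=1$, and let $q$ be the contrast from Lemma~\ref{lem:wire}. Proposition~\ref{pro:extreme} gives a cluster for which $\Csca^+/\Cext$ is as close to one as we wish, and another one for $\Cabs^+/\Cext$. The inversion $x\mapsto-x$ preserves $q$ and exchanges the helicities. It yields two further clusters for $\Csca^-$ and $\Cabs^-$.

When finitely many clusters are moved apart, the blocks of $G_1$ that couple them tend to zero in norm. In the limit, \eqref{eq:LS} decouples, and $f_D$ and $g_D$ become additive, uniformly in $\theta$. By \eqref{eq:opt} the same holds for the four cross sections. We take $\lfloor Ns_+/\Cext\rfloor$ copies of the first cluster, where $\Cext$ is its extinction, and corresponding numbers of copies of the other three. If $N$ is large and the copies are far apart, then their union is a cluster with arbitrarily large extinction whose four proportions are arbitrarily close to $s_\pm$ and $a_\pm$. Lemma~\ref{lem:wire} replaces this cluster by a nanowire.
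\end{proof}

\section{Comparison with the asymptotic model}\label{sec:thin}

For a fixed spine curve $\Gamma$ and $\rho\to0$, the leading order term of the far field operator is, by \cite[Thm.~2.3]{FGKR}, a multiple of the operator $\T$ with kernel
\[
 P_{\xh}\widehat\M(k(\xh-\theta)),\qquad\widehat\M(\xi):=\int_\Gamma\re^{-\ri\xi\cdot y}\M(y)\dd s(y).
\]
At each point the \emph{polarization tensor} $\M(y)$ is a rotated copy of one complex symmetric matrix $M$, which is determined by $\eps_r$ and $B'$. The quantity optimized in \cite{FGKR} is $J_\HS(\T)$.

\begin{proposition}\label{pro:thin}
For every spine curve and every twist with $\T\ne0$,
\[
 J_\HS(\T)\le\Bigl(1+\frac{|\tr M|^2}{5|M|^2}\Bigr)^{-1/2}.
\]
\end{proposition}

\begin{proof}
For $\xh\ne\pm\theta$ we choose positively oriented coordinates with $\theta=(\alpha,0,-\beta)$ and $\xh=(\alpha,0,\beta)$. We may take $e_\pm(\theta)=(-\beta,\pm\ri,-\alpha)/\sqrt2$ and $e_\pm(\xh)=(\beta,\pm\ri,-\alpha)/\sqrt2$. The average of $R^\top\widehat\M R$ over all rotations $R$ about the third axis has the form $N=\diag(u,u,w)$. Its helicity components are
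\[
 N_1:=\ol{e_\pm(\xh)}\cdot Ne_\pm(\theta)=\tfrac12\alpha^2(u+w),\qquad
 N_2:=\ol{e_\mp(\xh)}\cdot Ne_\pm(\theta)=\tfrac12\bigl(\alpha^2w-(1+\beta^2)u\bigr).
\]
Using $\alpha^2+\beta^2=1$, we find that
\begin{equation}\label{eq:trace}
 \alpha^2\tr\widehat\M=\alpha^2(2u+w)=(2+\alpha^2)N_1-\alpha^2N_2 .
\end{equation}
Let $a\ge b$ be the two numbers $\|\T^{++}\|_\HS$ and $\|\T^{--}\|_\HS$. Since $\M$ is symmetric, both remaining blocks have the same norm $c$. Rotating the pair $(\xh,\theta)$ about the axis $\xh-\theta$ preserves the measure on $S^2\times S^2$ and does not change $\widehat\M$. Jensen's inequality therefore gives $\|N_1\|\le b$ and $\|N_2\|\le c$ in $L^2(S^2\times S^2)$.

Let $H_\pm$ map a density of helicity $\pm$ to the restriction of its Herglotz wave to $\Gamma$. Then $\T^{\pm\pm}=H_\pm^*\M H_\pm$, and H\"older's inequality for Schatten norms gives $\|\T^{\pm\pm}\|_\HS\le|M|\,\|H_\pm^*H_\pm\|_\HS$. For either sign the kernel of $(\tr M)H_\pm^*H_\pm$ has modulus $\alpha^2|\tr\widehat\M|$. Hence \eqref{eq:trace} implies
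\[
 |\tr M|\,a\le|M|(3b+c)\le|M|\sqrt{10(b^2+c^2)} .
\]
If $a>b$, it follows that
\[
 J_\HS(\T)^{-2}=1+\frac{2ab+2c^2}{(a-b)^2}\ge1+\frac{2(b^2+c^2)}{a^2}\ge1+\frac{|\tr M|^2}{5|M|^2}.
\]
If $a=b$, then $J_\HS(\T)=0$.
\end{proof}

For metals, that is, for $\real\eps_r<0<\imag\eps_r$, Lemma~A.1(c) of \cite{FGKR} provides a number $z\in\C$ with $\xi\cdot\real(zM)\xi\ge|\xi|^2$ for all $\xi\in\R^3$. In particular $\tr M\ne0$, and the bound in Proposition~\ref{pro:thin} is strictly below one. This is consistent with Corollary~\ref{cor:main}. Our wires become longer as they become thinner, and the interaction between their parts, which $\T$ neglects, is essential.

\begin{example}
For an ellipse with semi axes $a$ and $b$ one has $M=\diag\bigl(1,\frac{a+b}{a+\eps_rb},\frac{a+b}{b+\eps_ra}\bigr)$. For a round gold wire at $700$\,THz, where $\eps_r=-1.69+5.66\,\ri$, Proposition~\ref{pro:thin} gives $J_\HS(\T)<0.89$ for all spine curves. The supremum of $J_\HS(\F_D)$ over such wires is one.

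The best silver designs in \cite[Ex.~5.3]{FGKR} use $b/a=12.5$, $7.14$, $3.85$, and $1.92$ at $400$, $500$, $600$, and $700$\,THz. These ratios were chosen after it had been observed numerically that em-chirality peaks some way below the plasmonic resonance. With the permittivities tabulated there, $|M|=1$ in all four cases, and $\tr M$ is approximately
\[
 0.03-0.04\,\ri,\qquad0.02-0.05\,\ri,\qquad0.05-0.05\,\ri,\qquad0.00-0.05\,\ri .
\]
Thus each design lies almost exactly where the real part of the trace vanishes and the obstruction in Proposition~\ref{pro:thin} nearly disappears.\hfill$\lozenge$
\end{example}

\section*{Conclusions}

For any absorbing material and any frequency, the supremum of the normalized em-chirality over nanowires is one, and it is not attained. The proportions of the four orientation averaged cross sections are dense in the full simplex. Any nontrivial bound for these quantities must therefore involve a geometric constraint, such as the diameter, the length, or the thickness of the wire. How fast the size has to grow as the em-chirality approaches one remains open.

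\appendix
\section{Stability at complex wave numbers}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
We first show that
\begin{equation}\label{eq:passive}
 \imag\langle\kappa^{-1}G_\kappa^\theta u,u\rangle\ge0\qquad\text{for }u\in L^2(D)^3,\ \imag\kappa\ge0,\ \kappa\ne0 .
\end{equation}
By continuity we may assume that $\sigma:=\imag\kappa>0$. On all of $\R^3$ we define $E:=G_\kappa^\theta u$ and $H:=(\ri\kappa)^{-1}\curl E+\theta\times E$. Both fields are locally in $H(\curl)$, and Maxwell's equations take the form
\[
 \curl E=\ri\kappa(H-\theta\times E),\qquad\curl H=-\ri\kappa(E+u+\theta\times H).
\]
They imply
\[
 \real\dive(E\times\ol H)=\imag(\ol\kappa\,E\cdot\ol u)-\sigma\bigl(|E|^2+|H|^2-2\real\theta\cdot(E\times\ol H)\bigr)\le\imag(\ol\kappa\,E\cdot\ol u).
\]
On the sphere $|x|=R$ both fields are $O(R^{-1}\re^{-\sigma(R-\theta\cdot x)})$, so the flux of $E\times\ol H$ through this sphere is $O(1/R)$. Integrating over the ball and letting $R\to\infty$ gives $\imag(\ol\kappa\langle E,u\rangle)\ge0$, which is \eqref{eq:passive}.

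The matrix $\imag(q^{-1})$ is negative definite. For small $r_0$ we thus have $\imag((\kappa q)^{-1})\le-c<0$ on $\Omega$. The operator $Z:=\kappa^{-1}(q^{-1}-G_\kappa^\theta)$ then satisfies $\imag\langle Zu,u\rangle\le-c\|u\|^2$. By the Lax--Milgram lemma it is invertible with $\|Z^{-1}\|\le1/c$. Since $\kappa T_D=Z^{-1}$, we obtain $\|T_D\|\le2/c=:\zeta$. For $v=Zu$ we also get $\imag\langle\kappa T_Dv,v\rangle=-\imag\langle Zu,u\rangle\ge0$. Continuity and holomorphy of $T_D$ follow from those of $G_\kappa^\theta$.
\end{proof}

\end{document}
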